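# A short proof of minimaxity and admissibility for linear combinations of positive location parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear combination of positive location parameters is to be estimated under squared error loss, from independent observations whose errors have known densities and finite variances. Kubokawa (2012) showed that the generalized Bayes estimator for the uniform prior is minimax exactly when at most one coefficient is positive and at most one is negative. For normal errors of unit variance, he also constructed a generalized Bayes estimator that is admissible and minimax in every dimension. We give short, self-contained proofs of both results under the same assumptions. The first follows from one integral over level sets. For the second we use exponential priors, whose Bayes estimators are explicit, and choose their rates so that the leading term of the Bayes risk difference cancels.

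*Keywords and phrases:* admissibility, Blyth's method, exponential prior, generalized Bayes estimator, minimaxity, restricted parameters

**Contents**

1. Introduction
2. The minimax risk and the unbiased estimator
3. When does the uniform prior give a minimax estimator?
4. Admissibility and minimaxity under normal errors

## 1. Introduction

For a single location parameter bounded from below, minimaxity and admissibility of the uniform prior Bayes estimator go back to Katz (1961) and Farrell (1964). Hartigan (2004) and Tsukuma and Kubokawa (2008) studied the corresponding estimator of a restricted normal mean vector. Kubokawa (2012) found that, for a linear combination of positive locations, minimaxity depends on the signs of the coefficients. Kubokawa and Strawderman (2011) extended this to several linear combinations. Marchand and Strawderman (2012) obtained the minimax risk in another way, using least favourable sequences of priors and the minimax theorem for invariant problems. Our purpose is to prove the main results of Kubokawa (2012) by more elementary means.

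Let $X_i=\mu_i+Z_i$ for $i=1,\dots,k$, where the $Z_i$ are independent, with known Lebesgue densities $f_i$ and finite variances $\sigma_i^2$. After subtracting known constants from the observations, we may assume that $E[Z_i]=0$. Write $f(\boldsymbol z)=\prod_i f_i(z_i)$. The parameter $\boldsymbol\mu$ lies in $D=(0,\infty)^k$, and the estimand is $\theta=\boldsymbol a^t\boldsymbol\mu$ for a fixed $\boldsymbol a\ne\boldsymbol 0$. An estimator $T$ has risk $R(\boldsymbol\mu,T)=E[(T-\theta)^2]$. By Jensen's inequality, randomized estimators need not be considered.

The unbiased estimator $\hat\theta^U=\boldsymbol a^t\boldsymbol X$ has constant risk $R_0=\sum_i a_i^2\sigma_i^2$. The uniform prior on $D$ gives

$$
\hat\theta^{GB}=\sum_{i=1}^k a_i\hat\mu_i^{GB},\qquad
\hat\mu_i^{GB}=\frac{\int_0^\infty \mu f_i(X_i-\mu)\,d\mu}{\int_0^\infty f_i(X_i-\mu)\,d\mu}. \tag{1.1}
$$

A second prior is needed in the normal case. Let $\boldsymbol a^+$ and $\boldsymbol a^-$ be the coordinatewise positive and negative parts of $\boldsymbol a$, and put

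$$
\alpha=\|\boldsymbol a^+\|,\quad \beta=\|\boldsymbol a^-\|,\quad
\boldsymbol u=\boldsymbol a^+/\alpha,\quad \boldsymbol v=\boldsymbol a^-/\beta .
$$

Let $\pi^*$ be the image of Lebesgue measure under

$$
\boldsymbol\mu=\xi_1\boldsymbol u+\xi_2\boldsymbol v+\boldsymbol w,\qquad \xi_1,\xi_2>0. \tag{1.2}
$$

Here $w_i=I(a_i=0)$; this term only keeps $\boldsymbol\mu$ in $D$ when some coefficients vanish. If $\alpha$ or $\beta$ is zero, the corresponding direction and variable are omitted throughout. Denote the generalized Bayes estimator for $\pi^*$ by $\hat\theta^{GB*}$.

**Theorem 1.1** (Kubokawa, 2012). *In the model above, the following hold.*

(i) *The minimax risk is $R_0$, so $\hat\theta^U$ is minimax.*

(ii) *The estimator $\hat\theta^{GB}$ is minimax if and only if $a_ia_j\le0$ for all $i\ne j$. Thus it is minimax for $k=1$, it is minimax for $k=2$ exactly when $a_1a_2\le 0$, and it is not minimax when three or more coefficients are nonzero.*

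(iii) *If every $Z_i$ is standard normal, then $\hat\theta^{GB*}$ is admissible and minimax, for every $k$.*

This collects Propositions 2.1, 3.4, 3.5 and 4.1 of that paper and its result for $k=1$. Its statement for $k\ge3$ tacitly takes the coefficients to be nonzero. We do not revisit its supplementary results on truncated estimators, normal risk formulas and variance ratios.

The largest simplification is in part (iii). The original proof follows Tsukuma and Kubokawa (2008). It uses the logarithmic cutoff priors of Brown and Hwang (1982), integrates by parts, and controls the boundary terms with the help of a correlation inequality of Karlin and Rinott (1980). In Section 4 these steps are replaced by completing a square and applying bounded convergence. The framework is Blyth's (1951) method, and exponential priors were used for one parameter by Katz (1961). The additional observation is that they also work in two dimensions if their rates are in the right ratio.

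Section 2 proves (i) without computing any Bayes estimator. Section 3 proves (ii) without differentiation. No result from the cited papers is assumed.

## 2. The minimax risk and the unbiased estimator

As in Girshick and Savage (1951) and Kubokawa (2012), we average the risk over a large cube. Truncating the errors then gives a lower bound directly.

**Proposition 2.1.** *Every estimator $T$ satisfies $\sup_{\boldsymbol\mu\in D}R(\boldsymbol\mu,T)\ge R_0$.*

*Proof.* Let $A_r=[-r,r]^k$, with $r$ so large that $\int_{A_r}f>0$, and put

$$
V_r=\min_{c\in\mathbb R}\int_{A_r}(c+\boldsymbol a^t\boldsymbol z)^2f(\boldsymbol z)\,d\boldsymbol z
=\int_{A_r}(\boldsymbol a^t\boldsymbol z)^2f-\Big(\int_{A_r}\boldsymbol a^t\boldsymbol z\, f\Big)^2\Big/\int_{A_r}f .
$$

Then $V_r\to R_0$ as $r\to\infty$. Let $n>2r$. If $\boldsymbol x\in(r,n-r)^k$ and $\boldsymbol z\in A_r$, then $\boldsymbol\mu=\boldsymbol x-\boldsymbol z$ lies in $(0,n)^k$. Hence

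$$
\int_{(0,n)^k}R(\boldsymbol\mu,T)\,d\boldsymbol\mu
\ge\int_{(r,n-r)^k}\int_{A_r}\{T(\boldsymbol x)-\boldsymbol a^t\boldsymbol x+\boldsymbol a^t\boldsymbol z\}^2f(\boldsymbol z)\,d\boldsymbol z\,d\boldsymbol x
\ge(n-2r)^kV_r .
$$

Divide by $n^k$, let $n\to\infty$, and then let $r\to\infty$. □

Since $\hat\theta^U$ has risk $R_0$, this proves Theorem 1.1(i).

## 3. When does the uniform prior give a minimax estimator?

### 3.1. The case of one parameter

We drop the index $i$. Let $F$ be the distribution function of $Z$, and let $J=\{x:F(x)>0\}$. This is an open interval, unbounded above, which contains $Z$ almost surely. Define

$$
\psi(x)=-E[Z\mid Z\le x],\qquad x\in J .
$$

The substitution $z=X-\mu$ in (1.1) gives $\hat\mu^{GB}=X+\psi(X)$.

The function $\psi$ is continuous because $Z$ has a density. It is nonincreasing because raising $x$ adds only values larger than those already averaged. It tends to $-E[Z]=0$ at $+\infty$, so it is nonnegative. Finally, $\psi(x)\ge -x$ and $P(Z<0)>0$, so

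$$
E[\psi(Z)]>0. \tag{3.1}
$$

**Lemma 3.1.** *If $g$ is nonincreasing on $J$ and $0\le g\le\psi$, then $E[\{Z+g(Z)\}^2]\le\sigma^2$. Equality holds for $g=\psi$.*

*Proof.* We have

$$
\{Z+g(Z)\}^2-Z^2=2\int_0^\infty (Z+s)\,I(g(Z)>s)\,ds. \tag{3.2}
$$

The negative part of the integrand has integral at most $Z^2/2$, so expectations may be taken under the integral sign.

Fix $s>0$. If the set $\{x\in J:g(x)>s\}$ is empty, the integrand vanishes. Otherwise the set is an initial segment of $J$, and its right endpoint $b$ is finite because $\psi$ tends to zero. Then

$$
E[(Z+s)I(g(Z)>s)]=E[(Z+s)I(Z\le b)]=F(b)\{s-\psi(b)\}.
$$

To the left of $b$ we have $\psi\ge g>s$, so $\psi(b)\ge s$ by continuity. If $g=\psi$, then also $\psi\le s$ to the right of $b$, so $\psi(b)=s$. □

Formula (3.2) is a level set version of Kubokawa's (1994) integral expression of the risk difference. Integrating over the values of $g$ removes the derivative and the changes of variables from that method. The equality case is the classical formula for a variance in terms of mean residual life, applied to $-Z$; see Hall and Wellner (1981).

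### 3.2. Minimaxity when no two coefficients share a sign

The errors $e_i=\hat\mu_i^{GB}-\mu_i=Z_i+\psi_i(Z_i+\mu_i)$ are independent and have nonnegative means. Lemma 3.1 with $g=\psi_i(\cdot+\mu_i)$ gives $E[e_i^2]\le\sigma_i^2$. As in Kubokawa (2012), we expand the risk of $\hat\theta^{GB}$:

$$
E\Big[\Big(\sum_i a_ie_i\Big)^2\Big]=\sum_i a_i^2E[e_i^2]+2\sum_{i<j}a_ia_jE[e_i]E[e_j]. \tag{3.3}
$$

**Proposition 3.1.** *If $a_ia_j\le0$ for all $i\neq j$, then $R(\boldsymbol\mu,\hat\theta^{GB})\le R_0$ on $D$, so $\hat\theta^{GB}$ is minimax.*

*Proof.* The first sum on the right of (3.3) is at most $R_0$, and the second is nonpositive. Apply Proposition 2.1. □

### 3.3. Non-minimaxity when two coefficients share a sign

Following Kubokawa (2012), we send some coordinates to zero and the others to infinity. By Fatou's lemma it is enough to take limits of the errors, and one argument covers every $k\ge2$.

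**Proposition 3.2.** *If $a_ia_j>0$ for some $i\ne j$, then $\hat\theta^{GB}$ is not minimax.*

*Proof.* Relabel so that $a_1a_2>0$, and take $\boldsymbol\mu=(1/n,1/n,n,\dots,n)^t$. As $n\to\infty$, the error $e_i$ converges almost surely to $Z_i+\psi_i(Z_i)$ for $i\le2$, and to $Z_i$ for $i>2$. These limits are independent. By Lemma 3.1 the $i$th has second moment $\sigma_i^2$, and those with $i>2$ have mean zero. Fatou's lemma, the expansion (3.3) applied to the limits, and (3.1) give

$$
\sup_{\boldsymbol\mu\in D}R(\boldsymbol\mu,\hat\theta^{GB})\ge R_0+2a_1a_2E[\psi_1(Z_1)]E[\psi_2(Z_2)]>R_0. \qquad\square
$$

Among three nonzero coefficients, two share a sign. The proof of Theorem 1.1(ii) is therefore complete.

## 4. Admissibility and minimaxity under normal errors

Now let every $Z_i$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Then $\psi=\varphi/\Phi$, and the one-parameter estimator is $d(y)=y+\psi(y)$. Its derivative is

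$$
d'(y)=1-y\psi(y)-\psi(y)^2=\operatorname{Var}(Z\mid Z\le y).
$$

Since $\psi$ is nonincreasing and $y\psi(y)\to0$ at $+\infty$, it follows that

$$
0\le d'\le1,\qquad \lim_{y\to\infty}d'(y)=1. \tag{4.1}
$$

Replacing $\boldsymbol a$ by $-\boldsymbol a$ if necessary, assume that $\alpha>0$. Put $Y_1=\boldsymbol u^t\boldsymbol X$ and $Y_2=\boldsymbol v^t\boldsymbol X$. For $\lambda=(\lambda_1,\lambda_2)$ with nonnegative entries, let $\pi_\lambda$ be the prior obtained from (1.2) by giving $(\xi_1,\xi_2)$ the unnormalized density $\exp(-\lambda_1\xi_1-\lambda_2\xi_2)$. Thus $\pi_0=\pi^*$.

On the set (1.2) we have $\theta=\alpha\xi_1-\beta\xi_2$. The vectors $\boldsymbol u,\boldsymbol v$ are orthonormal and orthogonal to $\boldsymbol w$. Completing the square shows that the posterior density is proportional to

$$
\prod_j\exp\{-(Y_j-\lambda_j-\xi_j)^2/2\}\,I(\xi_j>0).
$$

The posterior mean of $\theta$ is therefore

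$$
\delta_\lambda=\alpha\,d(Y_1-\lambda_1)-\beta\,d(Y_2-\lambda_2). \tag{4.2}
$$

In particular $\hat\theta^{GB*}=\delta_0$, which agrees with formula (4.4) of Kubokawa (2012).

**Proposition 4.1.** *For standard normal errors, $\hat\theta^{GB*}$ is minimax and admissible.*

*Proof.* For every $\boldsymbol\mu\in D$, the $Y_j$ are independent normal variables with unit variances and positive means, and $\theta=\alpha E[Y_1]-\beta E[Y_2]$. Proposition 3.1, applied to these variables, gives $R(\boldsymbol\mu,\delta_0)\le\alpha^2+\beta^2=R_0$. So $\delta_0$ is minimax by Proposition 2.1.

For admissibility, put

$$
m_\lambda(\boldsymbol x)=\int f(\boldsymbol x-\boldsymbol\mu)\,\pi_\lambda(d\boldsymbol\mu),\qquad
\Delta_\lambda=\int_{\mathbb R^k}(\delta_0-\delta_\lambda)^2m_\lambda\,d\boldsymbol x .
$$

We first choose positive rates, proportional to $\varepsilon$, for which $\Delta_\lambda\to0$ as $\varepsilon\downarrow0$.

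If $\beta=0$, take $\lambda_1=\varepsilon$. The prior has mass $1/\varepsilon$, and $|\delta_0-\delta_\lambda|\le\alpha\varepsilon$ by (4.1). Hence $\Delta_\lambda\le\alpha^2\varepsilon$.

If $\beta>0$, take $\lambda=(\beta\varepsilon,\alpha\varepsilon)$. By (4.2),

$$
\delta_0-\delta_\lambda=\alpha\beta\varepsilon\,Q_\varepsilon,\qquad
Q_\varepsilon=\int_0^1\{d'(Y_1-s\lambda_1)-d'(Y_2-s\lambda_2)\}\,ds .
$$

The prior has mass $1/(\alpha\beta\varepsilon^2)$, so $\Delta_\lambda=\alpha\beta\,E[Q_\varepsilon^2]$, where the expectation is taken under the normalized marginal law. Under that law we may write $Y_j=N_j+W_j/\lambda_j$, with the $N_j$ standard normal, the $W_j$ standard exponential, and all four independent. As $\varepsilon\downarrow0$, both $Y_j$ tend to $+\infty$ almost surely. By (4.1), $|Q_\varepsilon|\le1$ and $Q_\varepsilon\to1-1=0$. Bounded convergence gives $\Delta_\lambda\to0$.

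We finish with the standard step of Blyth's method. Suppose that $R(\boldsymbol\mu,T)\le R(\boldsymbol\mu,\delta_0)$ on $D$. Both risks are bounded by $R_0$, and the chosen $\pi_\lambda$ is a finite measure on $D$. Since $\delta_\lambda$ is the posterior mean,

$$
\int R(\boldsymbol\mu,T)\,d\pi_\lambda=\int R(\boldsymbol\mu,\delta_\lambda)\,d\pi_\lambda+\int(T-\delta_\lambda)^2m_\lambda\,d\boldsymbol x,
$$

with all terms finite. The same identity holds with $\delta_0$ in place of $T$, so

$$
\int(T-\delta_\lambda)^2m_\lambda\,d\boldsymbol x\le\Delta_\lambda .
$$

As $\varepsilon\downarrow0$, we have $\delta_\lambda\to\delta_0$ and $m_\lambda\uparrow m_0>0$ at every point of $\mathbb R^k$. Fatou's lemma gives $\int(T-\delta_0)^2m_0\,d\boldsymbol x=0$. Thus $T=\delta_0$ almost everywhere, and the two risks coincide on $D$. Hence $\delta_0$ is admissible. □

This proves Theorem 1.1(iii).

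The same calculation explains the choice of rates. If $\alpha,\beta>0$ and $\lambda=(p\varepsilon,q\varepsilon)$ with fixed $p,q>0$, then

$$
\Delta_\lambda\to\frac{(\alpha p-\beta q)^2}{pq}.
$$

The limit can be made zero because the two parts of $\theta$ enter with opposite signs, which is also what gives minimaxity in (3.3).
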